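# The accumulated error of nearly minimax state estimators for linear discrete-time differential-algebraic equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear discrete-time differential-algebraic equation (DAE), possibly non-causal, whose input and noise obey one known energy bound. Its minimax estimator is optimal at every instant, in every observable direction and for every measurement record. We determine how far its worst-case accumulated error on a finite horizon can be reduced while these guarantees are nearly kept.

Let the estimate leave the centre of the informational ellipsoid by at most $\psi(\beta)$, where $\beta$ is the unspent energy and $\psi:[0,1]\to[0,1]$ is unimodal. In the worst case over all models, dimensions and horizons, the best accumulated error is $\frac2\pi\|\ln\psi\|_{L^2(0,1)}+O(1)$ times the $H_\infty$ optimum. Hence keeping all a posteriori errors within $1+\varepsilon$ of the minimum costs a factor $\frac2\pi\ln\frac1\varepsilon+O(1)$. A nonlinear estimator keeps all a priori errors exactly minimal at a cost below 6. For linear estimators, keeping them within $1+\varepsilon$ costs $(\frac1\pi+o(1))\ln\frac1\varepsilon$.

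## 1 Introduction

DAEs describe systems with algebraic constraints and unknown inputs, and their states need not be determined by the data. For discrete-time DAEs with an energy bound, Zhuk [1] showed that the states consistent with the measurements up to time $k$ form a possibly unbounded ellipsoid
$$X(k)=\{x:\|x-\hat x_k\|_{P_k}^2\le\beta_k\}.\tag{1}$$
Here $\beta_k\in[0,1]$ is the part of the energy budget that is not needed to explain the measurements. The centre $\hat x_k$ minimizes the worst-case error in every direction of the minimax observable subspace. Continuous-time observers are treated in [2].

This optimality concerns one instant at a time. $H_\infty$ filtering instead minimizes the worst-case root of the sum of squared errors, which we call the *accumulated error*. The two approaches are compared qualitatively in [1, §3.2]. We ask how much accumulated error the guarantees of [1] force.

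For regular models $\hat x_k$ is the Kalman estimate, so the closest results come from mixed $H_2/H_\infty$ theory. Hassibi and Kailath [3] bounded the $H_\infty$ norm of the Kalman filter when the target is the noiseless output. Model-dependent trade-offs appear in [4,5], and regret-optimal filters [6] offer another compromise.

Model-independent bounds go back to Kaftal, Larson and Weiss [7] and Foias and Frazho [8]. They show that one design can be within a factor $\delta$ of the $H_\infty$ optimum and within $\delta/\sqrt{\delta^2-1}$ of the $H_2$ optimum. A loss of $1+\varepsilon$ in the second criterion thus gives $\delta\approx(2\varepsilon)^{-1/2}$. Rotea and Frazho [9] gave analogous bounds for Riccati solutions, and Pisier [10] treated other Schatten norms. For the $H_2$ cost summed over time, a bound of logarithmic order can be deduced from these results and Matsaev's theorem [11]. That argument gives no control of individual instants or individual measurement records.

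Our main result (Theorem 1) concerns estimators with
$$\|\tilde x_k-\hat x_k\|_{P_k}\le\psi(\beta_k).\tag{2}$$
Let $K(\psi)$ be the worst ratio, over all models and finite horizons, of the least accumulated error under (2) to the least accumulated error without it. For every unimodal $\psi:[0,1]\to[0,1]$ we prove
$$K(\psi)=\frac2\pi\Big(\int_0^1\ln^2\psi(\beta)\,d\beta\Big)^{1/2}+O(1),$$
with a remainder between $-3$ and $4.5$.

The estimator of [1] corresponds to $\psi=0$, where $K=\infty$. The choice $\psi=1-\sqrt\beta$ preserves all its a priori errors, that is, its errors maximized over the measurements, and gives $K<6$. So its accumulated error can be reduced by an unbounded factor without increasing any a priori error. Such an improvement must be nonlinear and must give up a posteriori optimality. Corollary 1 and Theorem 2 quantify both obstructions with sharp leading constants. Theorem 2 also replaces the factor $(2\varepsilon)^{-1/2}$ by $(\frac1\pi+o(1))\ln\frac1\varepsilon$, with a guarantee at every instant and in every observable direction.

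We use several classical ideas. The condition $\int\ln^2\psi<\infty$ is an analogue of the Rademacher–Menshov and Tandori conditions for orthogonal series [12]. The link between such series, triangular truncation and the Hilbert matrix is in [13], and the square-root factorization of summation is in [14]. Nonlinear filters that clip one estimate to a region around another occur in [15].

Section 2 proves two abstract inequalities (Propositions 1 and 2). Section 3 applies them to DAEs, gives the examples that prove the lower bounds, and treats linear filters.

**Notation.** $E$ is the identity, $A'$ the transpose, $A^+$ the pseudoinverse and $R(A)$ the range. The operator, nuclear and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. We put $\|x\|_P^2=\langle Px,x\rangle$ and $\Pi^\perp=E-\Pi$, and $\mathbb B$ is the closed unit ball. A family $A=\{A_k\}$ is treated as one operator, with $\|A\xi\|^2=\sum_k\|A_k\xi\|^2$. A function $\psi$ is *unimodal* if all sets $\{\psi\ge t\}$ are intervals; monotone functions qualify. Finally, $\Lambda(\psi)=\|\ln\psi\|_{L^2(0,1)}\in[0,\infty]$.

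## 2 Nested observations in a Hilbert space

Let $\Xi$ be a finite-dimensional real Hilbert space with orthogonal projectors $\Pi_0\le\dots\le\Pi_\tau$. A disturbance $\xi\in\mathbb B$ is unknown, and $\Pi_k\xi$ is observed at time $k$. Let $T_k:\Xi\to\mathbb R^q$ be linear maps with $T_k\Pi_k=0$. In Section 3, $T_k\xi$ will be the error of the minimax estimator.

**Definition 1.** A *completion* of $T$ is a family $A$ with $A_k\Pi_k^\perp=T_k$ for all $k$. The *Hankel norm* of $T$ is
$$h=\max_k\ \sup\Big\{\Big(\sum_{j\le k}\|T_j\xi\|^2\Big)^{1/2}:\xi\in\mathbb B,\ \Pi_k\xi=0\Big\}.$$

Clearly $\|T_k\|\le h$. By Arveson's distance formula [16], some completion has norm at most $h$. This also follows from Lemma 3 below, with $U=0$ and $\rho\to0$.

**Proposition 1.** *Let $\psi:[0,1]\to[0,1]$ be unimodal with $\Lambda(\psi)<\infty$. Let $\xi\in\mathbb B$ and $\beta_k=1-\|\Pi_k\xi\|^2$. Then*
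$$\Big(\sum_k\operatorname{dist}^2\big(T_k\xi,\ \psi(\beta_k)T_k\mathbb B\big)\Big)^{1/2}\le\Big(\frac2\pi\Lambda(\psi)+4.1\Big)h.\tag{3}$$

**Proof.** For a finite partition of $[0,1)$ into half-open intervals, called cells, let $\Delta(s)$ be the length of the cell containing $s$. We need two lemmas, which are proved afterwards.

**Lemma 1.** *Let $\psi:[0,1]\to[0,1]$ be unimodal with $\inf\psi>0$. There is a finite partition with $\Delta$ unimodal and $\Delta\le\psi^2$ that has the following property. Call a cell regular if $\psi^2<2\Delta$ on it, and let $\mathcal R$ be the union of the regular cells. Then*
$$\|\ln\Delta\|_{L^2(0,1)}\le2\Lambda(\psi)+4.1,\qquad\|\ln\Delta\|_{L^2(\mathcal R)}\ge2\Lambda(\psi)-3.4.$$

**Lemma 2.** *Let $\Delta$ be unimodal, and let $s_0,\dots,s_\tau\in[0,1]$ be endpoints of cells. If $B_k:L^2(0,1)\to\mathbb R^q$ are linear and $\|B\|\le1$, then*
$$\Big(\sum_k\|B_k1_{[0,s_k)}\|^2\Big)^{1/2}\le\frac{\|\ln\Delta\|_{L^2(0,1)}+4}\pi+\frac32.$$

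We may assume $h=1$. Since $\psi$ is unimodal and $\Lambda(\psi)<\infty$, $\psi$ is positive on $(0,1)$. Choose $\delta\in(0,1)$ smaller than every $\psi(\beta_k)$ with $0<\beta_k<1$, and apply Lemma 1 to $\max(\psi,\delta)$. Let $s_k$ be the largest endpoint not exceeding $\beta_k$. Then $\beta_k-s_k\le\psi(\beta_k)^2$; for $\beta_k\in\{0,1\}$ the left side is zero.

Put $\Pi_{-1}=0$, $\Pi_{\tau+1}=E$, $\beta_{-1}=1$ and $\beta_{\tau+1}=0$. The vectors $\xi_i=(\Pi_i-\Pi_{i-1})\xi$ are orthogonal, and $\|\xi_i\|^2\le\beta_{i-1}-\beta_i$. Define $Vf=\sum_i\bar f_i\xi_i$, where $\bar f_i$ is the mean of $f$ on $[\beta_i,\beta_{i-1})$ and empty intervals are omitted.

The map $V:L^2(0,1)\to\Xi$ is a contraction with $V1_{[0,\beta_k)}=\Pi_k^\perp\xi$. Moreover, $\Pi_kVf=0$ whenever $f$ is supported in $[0,\beta_k)$. For a completion $A$ with $\|A\|\le1$ we therefore have
$$T_k\xi=T_kV1_{[s_k,\beta_k)}+A_kV1_{[0,s_k)}.$$
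The first term lies in $\psi(\beta_k)T_k\mathbb B$. Lemma 2 with $B_k=A_kV$ bounds the second terms. Since $8.1/\pi+3/2<4.1$, we obtain (3). ∎

**Proof of Lemma 1.** Take as cells the maximal dyadic intervals $J\subset[0,1)$ on which $\psi^2\ge|J|$. The set $\{\Delta\ge2^{-j}\}$ is the union of the dyadic intervals of length $2^{-j}$ contained in the interval $\{\psi^2\ge2^{-j}\}$. So $\Delta$ is unimodal.

If $J$ is irregular, then $|J|\le\frac12$, and its parent meets both the interval $\{\psi^2\ge2|J|\}$ and its complement. At most two dyadic intervals of length $2|J|$ do so. Hence there are at most four irregular cells of each length, and
$$\int_{[0,1)\setminus\mathcal R}\ln^2\Delta\le4\ln^22\sum_{j\ge1}j^22^{-j}=24\ln^22<3.4^2.$$
Also $|\ln\Delta|\ge2|\ln\psi|$ everywhere, and $|\ln\Delta|\le2|\ln\psi|+\ln2$ on $\mathcal R$. The triangle inequality gives both claims. ∎

**Proof of Lemma 2.** Choose an endpoint $s_*$ such that $\Delta$ is nondecreasing on $[0,s_*)$ and nonincreasing on $[s_*,1)$. Put $\omega=4-\ln\Delta$. For a cell $J=[a,b)$ define
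$$\zeta_J=1_{[0,a)}+\tfrac121_J\ \text{ if }b\le s_*,\qquad\zeta_J=1_{[b,1)}+\tfrac121_J\ \text{ if }a\ge s_*.$$
If $s_k<1$, let $J(k)$ be the cell starting at $s_k$. Then $1_{[0,s_k)}$ equals $\zeta_{J(k)}-\frac121_{J(k)}$ or $1-\zeta_{J(k)}-\frac121_{J(k)}$. If $s_k=1$, it equals $1$.

The constant functions contribute at most $1$ to the norm in question. The terms $\frac121_{J(k)}$ contribute at most $\frac12$, because $\sum_J\|B1_J\|^2\le1$. It remains to prove
$$\sum_k\|B_k\zeta_{J(k)}\|^2\le\pi^{-2}\int_0^1\omega^2.\tag{4}$$

Let $J=[a,b)\subset[0,s_*)$. Write $t_+^{-1/2}$ for $t^{-1/2}1_{t>0}$, and use Abel's identity
$$1_{u<s}=\frac1\pi\int(s-\theta)_+^{-1/2}(\theta-u)_+^{-1/2}\,d\theta.$$
Averaging in $s$ over $J$ and in $u$ over each cell gives
$$\zeta_J=\frac1\pi\int_0^b\alpha_J(\theta)\chi_\theta\,d\theta.$$
Here $\alpha_J(\theta)$ is the mean of $(\cdot-\theta)_+^{-1/2}$ on $J$, and $\chi_\theta$ is the step function of cell means of $(\theta-\cdot)_+^{-1/2}$.

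On $J$ we have $\alpha_J(\theta)=2\sqrt{b-\theta}/|J|$. For $t>0$,
$$\alpha_J(a-t)^2=\frac4{(\sqrt{t+|J|}+\sqrt t)^2}\le\frac4{|J|+4t}.$$
So $\int_0^b\alpha_J^2\le2+\ln(4/|J|)\le\omega(a)$. Since $\omega\ge\omega(a)$ on $[0,b)$, the Cauchy–Schwarz inequality gives
$$\|B_k\zeta_J\|^2\le\pi^{-2}\int_0^{s_*}\omega(\theta)\|B_k\chi_\theta\|^2d\theta.$$
For $\theta\in J$, direct calculation on $J$ and Jensen's inequality on $[0,a)$ yield
$$\|\chi_\theta\|^2\le\frac{4(\theta-a)}{|J|}+\ln\frac1{\theta-a}.$$
The right side has mean $3-\ln|J|\le\omega(a)$ on $J$. Hence the indices with $J(k)\subset[0,s_*)$ contribute at most $\pi^{-2}\int_0^{s_*}\omega^2$ to (4). By reflection, the others contribute at most $\pi^{-2}\int_{s_*}^1\omega^2$. ∎

For constant $\psi$, nearly the same bound is achieved by corrections that are linear in the observations.

**Proposition 2.** *Let $0<\eta\le e^{-2}$ and $L=\ln(1/\eta)$. There are linear maps $\Theta_k=\Theta_k\Pi_k$ on $\Xi$ with $\|\Theta_k\|\le\eta$ and*
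$$\|\{T_k(E+\Theta_k)\}\|\le\Big(\frac2\pi L+C\ln L\Big)h,\tag{5}$$
*where $C$ is an absolute constant.*

**Proof.** We may assume $h=1$. By enlarging $C$, we may also assume that $L$ exceeds any fixed constant. Suppose first that $q=1$. Families are then matrices, and we denote their rows by lower-case letters. Let $\triangle A$ have rows $\Pi_k^\perp a_k$. We again postpone the proofs of two lemmas.

**Lemma 3.** *Let $U$ be any matrix of the size of $T$. Let $\rho>0$ and $\gamma^2=\|U\|^2+(h+\rho)^2$. There is a completion $B$ of $T$ with $\|B\|\le\gamma$ and $\|b_k-u_k\|\le(2\gamma/\rho)\|t_k-u_k\|$ for all $k$.*

**Lemma 4.** *For all matrices $A,X$ of this size and all $0<\nu\le1$,*
$$\langle\triangle A,X\rangle\le\Big(\frac2\pi\ln\frac1\nu+1\Big)\|A\|\,\|X\|_1+2\nu\|A\|_2\|X\|_2.$$

Put $\kappa=1/L$ and $\mu=\eta L^{-3}$. Lemma 3 with $U=0$ and $\rho=\kappa$ gives a completion $A$ with $\|A\|\le1+\kappa$ and $\|a_k\|\le3L\|t_k\|$. We claim that some $U$ satisfies
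$$\|u_k-t_k\|\le\mu\|a_k\|\ \text{ for all }k,\qquad\|U\|\le\delta:=\frac{1+\kappa}{1-\kappa}\Big(\frac2\pi\ln\frac2{\kappa\mu}+1\Big).\tag{6}$$

For an orthogonal projector $Q$, let $I(Q)=\{k:\|Qt_k\|>\mu\|a_k\|\}$. Apply Lemma 4 to the rows indexed by $I(Q)$, with $x_k=Qt_k$ and $\nu=\kappa\mu/2$. The left side is $\|X\|_2^2$, and the last term is at most $\kappa\|X\|_2^2$. Since $\|X\|_1\le(\operatorname{tr}Q)^{1/2}\|X\|_2$, we get
$$\sum_{k\in I(Q)}\|Qt_k\|^2\le\delta^2\operatorname{tr}Q.\tag{7}$$

Let $W\ge0$ have trace one. Write $W=\int_0^\infty Q_\lambda\,d\lambda$, where $Q_\lambda$ is its spectral projector for $(\lambda,\infty)$. Let $\lambda_k$ be the least $\lambda\ge0$ with $k\notin I(Q_\lambda)$, and put $u_k=t_k-Q_{\lambda_k}t_k$. These rows obey the first condition in (6).

For $\lambda\ge\lambda_k$ we have $Q_\lambda u_k=0$. For $\lambda<\lambda_k$ we have $k\in I(Q_\lambda)$ and $\|Q_\lambda u_k\|\le\|Q_\lambda t_k\|$. Integrating (7) therefore gives $\sum_k\langle Wu_k,u_k\rangle\le\delta^2$. This sum is convex in $U$ and linear in $W$, and both range over compact convex sets. The minimax theorem gives one $U$ that works for all $W$, which proves (6).

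Now apply Lemma 3 to this $U$ with $\rho=1$. The resulting completion has $\|B\|\le\delta+2=\frac2\pi L+O(\ln L)$. For large $L$,
$$\|b_k-t_k\|\le(2\delta+5)\,3L\mu\,\|t_k\|\le\eta\|t_k\|.$$

For general $q$, let $\mathcal N$ be the compact convex set of families $N_k=N_k\Pi_k$ for which $\|T+N\|$ is at most the right side of (5). For $Y_k\ge0$ with $\sum_k\operatorname{tr}Y_k=1$, consider
$$\sum_k\operatorname{tr}Y_k(N_kN_k'-\eta^2T_kT_k').$$
Split each $T_k$ into rows in an orthonormal eigenbasis of $Y_k$, repeating $\Pi_k$ for each row. This does not change $h$, so by the scalar case the sum is nonpositive for some $N\in\mathcal N$. The minimax theorem gives one $N\in\mathcal N$ with $N_kN_k'\le\eta^2T_kT_k'$ for all $k$. Then $\Theta_k=T_k^+N_k$ satisfies $T_k\Theta_k=N_k$ and $\|\Theta_k\|\le\eta$. ∎

**Proof of Lemma 3.** The case $U=0$ is a row-wise relative of the bounds in [8,9]. We replace the rows of $U$ one at a time, keeping the norm at most $\gamma$. Before step $k$, the form
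$$\Phi(\xi)=\gamma^2\|\xi\|^2-\sum_{j<k}\langle b_j,\xi\rangle^2-\sum_{j>k}\langle u_j,\xi\rangle^2$$
dominates $\langle u_k,\xi\rangle^2$. If $\|\xi\|=1$ and $\Pi_k\xi=0$, then $\langle b_j,\xi\rangle=\langle t_j,\xi\rangle$ for $j<k$, so
$$\Phi(\xi)\ge(h+\rho)^2-h^2+\langle t_k,\xi\rangle^2\ge(|\langle t_k,\xi\rangle|+\rho)^2.$$
Let $e=\Pi_k^\perp(t_k-u_k)$. If $e=0$, take $b_k=u_k$. Otherwise the Hahn–Banach theorem for the seminorm $\sqrt\Phi$ gives $v$ with $\Pi_k^\perp v=t_k+\rho e/\|e\|$ and $\langle v,\cdot\rangle^2\le\Phi$. Take
$$b_k=\frac{\rho u_k+\|e\|v}{\rho+\|e\|}.$$
Then $\Pi_k^\perp b_k=t_k$, and $\langle b_k,\cdot\rangle^2\le\Phi$ by convexity. Since $\|u_k\|,\|v\|\le\gamma$, we also have $\|b_k-u_k\|\le2\gamma\|e\|/\rho$. ∎

**Proof of Lemma 4.** We use determinants, as in the theory of Volterra operators [11]. Let $X\ne0$. Choose an orthonormal basis of $\Xi$ adapted to the projectors. Order it together with the standard basis of $\mathbb R^{\tau+1}$ so that the vectors of $\Xi$ preceding the $k$th standard vector span $R(\Pi_k)$. On $\mathbb R^{\tau+1}\oplus\Xi$ define
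$$Y=\begin{pmatrix}(XX')^{1/2}&X\\X'&(X'X)^{1/2}\end{pmatrix}\ge0,\qquad\tilde A=\begin{pmatrix}0&A\\-A'&0\end{pmatrix}.$$
Then $\operatorname{tr}Y=2\|X\|_1$ and $\|Y\|_2=2\|X\|_2$. In the ordered basis put $Z_{ij}=\operatorname{sgn}(j-i)Y_{ij}$. The matrix $Z$ is skew-symmetric, with upper right block $2\triangle X-X$. Thus
$$\langle\triangle A,X\rangle=\tfrac12\langle A,X\rangle+\tfrac14\langle\tilde A,Z\rangle.\tag{8}$$

For $r>0$ and $u\ge0$, the matrix $rE+Z+uY$ and its inverse have positive definite symmetric parts. So its determinant is positive, with logarithmic derivative $\operatorname{tr}[(rE+Z+uY)^{-1}Y]\ge0$ in $u$. At $u=1$ the matrix is triangular with diagonal entries $r+Y_{ii}$. Comparing $u=0$ with $u=1$ gives the first of the following bounds on the singular values $\sigma_j$ of $Z$; the second uses $\|Z\|_2\le\|Y\|_2$:
$$\sum_j\ln\Big(1+\frac{\sigma_j^2}{r^2}\Big)\le\min\Big\{\frac{2\operatorname{tr}Y}r,\frac{\|Y\|_2^2}{r^2}\Big\}.\tag{9}$$

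Put $r_1=\|Y\|_2^2/\operatorname{tr}Y$ and $r_0=\nu^2r_1$. For $\sigma\ge0$,
$$\pi(\sigma-r_0)_+\le2\sigma\arctan\frac\sigma{r_0}=r_0\ln\Big(1+\frac{\sigma^2}{r_0^2}\Big)+\int_{r_0}^\infty\ln\Big(1+\frac{\sigma^2}{r^2}\Big)dr.$$
Sum over the $\sigma_j$, using the first bound in (9) for $r\le r_1$ and the second for $r>r_1$. This gives
$$\sum_j(\sigma_j-r_0)_+\le\frac{\operatorname{tr}Y}\pi\Big(3+4\ln\frac1\nu\Big).$$
Also $\min(t,1)\ln2\le\ln(1+t)$, so (9) gives $\sum_j\min(\sigma_j,r_0)^2\le3r_0\operatorname{tr}Y=3\nu^2\|Y\|_2^2$.

Splitting the singular values at $r_0$, we obtain $Z=Z_1+Z_2$ with
$$\|Z_1\|_1\le\frac2\pi\Big(3+4\ln\frac1\nu\Big)\|X\|_1,\qquad\|Z_2\|_2\le2\sqrt3\,\nu\|X\|_2.$$
Substitute this in (8), and use $\|\tilde A\|=\|A\|$ and $\|\tilde A\|_2=\sqrt2\|A\|_2$. ∎

## 3 Nearly minimax estimation for non-causal DAEs

As in [1], the model on $0\le k\le\tau$ is
$$F_kx_k-C_{k-1}x_{k-1}=f_k,\qquad y_k=H_kx_k+g_k,\qquad x_{-1}=0,$$
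with arbitrary $F_k,C_k\in\mathbb R^{m\times n}$ and $H_k\in\mathbb R^{p\times n}$. A trajectory on $[0,k]$ is *admissible* if its energy $\sum_{i\le k}(\|f_i\|_{S_i}^2+\|g_i\|_{R_i}^2)$ is at most $1$, where $S_i,R_i$ are positive definite.

Given $y_0,\dots,y_k$, the least energy of a trajectory ending at $x$ has the form
$$1-\beta_k+\|x-\hat x_k\|_{P_k}^2,\qquad\hat x_k\in R(P_k).$$
This defines the quantities in (1), which [1] computes recursively. The minimax observable subspace is $\mathcal L(k)=R(P_k)$.

An *estimator* $\tilde x$ is any sequence of maps $(y_0,\dots,y_k)\mapsto\tilde x_k\in\mathbb R^n$. Its *a posteriori error* in a direction $\ell\in\mathcal L(k)$ is
$$\sup_{x\in X(k)}|\langle\ell,\tilde x_k-x\rangle|=|\langle\ell,\tilde x_k-\hat x_k\rangle|+\sqrt{\beta_k}\,\|\ell\|_{P_k^+}.\tag{10}$$
Its *a priori error* is the supremum of (10) over the outputs of admissible trajectories. The least possible values are $\sqrt{\beta_k}\|\ell\|_{P_k^+}$ and $\|\ell\|_{P_k^+}$ respectively, and $\hat x$ attains both.

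The model also specifies targets $z_k=D_kx_k\in\mathbb R^q$. We assume that the rows of $D_k$ lie in $\mathcal L(k)$, since otherwise every estimator has infinite error.

**Definition 2.** The *accumulated error* of $\tilde x$ is
$$\Gamma(\tilde x)=\max_{k\le\tau}\ \sup\Big(\sum_{j\le k}\|D_j(\tilde x_j-x_j)\|^2\Big)^{1/2},$$
with the supremum over admissible trajectories on $[0,k]$. Its infimum over all estimators is $\Gamma_*$. An estimator is *$\psi$-minimax* if (2) holds along all admissible trajectories. The *price* of $\psi$ is
$$K(\psi)=\sup\ \inf\{\Gamma(\tilde x)/\Gamma_*:\tilde x\text{ is }\psi\text{-minimax}\},$$
with the supremum over all models with $\Gamma_*>0$, of all dimensions and finite horizons.

For a linear estimator, $\Gamma$ is the finite-horizon $H_\infty$ norm of the error. We maximize over $k$ because an admissible trajectory of a DAE need not have an admissible continuation.

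**Theorem 1.** *For every unimodal $\psi:[0,1]\to[0,1]$,*
$$\frac2\pi\Lambda(\psi)-3\le K(\psi)\le\frac2\pi\Lambda(\psi)+4.5.$$
*In particular, $K(\psi)<\infty$ if and only if $\int_0^1\ln^2\psi<\infty$. The upper bound is achieved by projecting an $H_\infty$-optimal estimate of $z_k$ onto the image under $D_k$ of the set (2). In each model, this estimator is within a factor $\sqrt2$ of the best $\psi$-minimax estimator.*

**Proof.** We first put the model in the form of Section 2. Let $\Xi=(\mathbb R^{m+p})^{\tau+1}$, and let $\Xi_k$ be the subspace of vectors supported on blocks $0,\dots,k$. For $\varphi=(x_0,\dots,x_k)$ define
$$M_k\varphi=\big\{\big(S_i^{1/2}(F_ix_i-C_{i-1}x_{i-1}),\,R_i^{1/2}H_ix_i\big)\big\}_{i\le k}\in\Xi_k.$$
Put $w=\{(0,R_i^{1/2}y_i)\}$ and $\xi=\{(-S_i^{1/2}f_i,R_i^{1/2}g_i)\}$, padded with zeros after the trajectory ends. On blocks $0,\dots,k$ the model reads $w=M_k\varphi+\xi$, and admissibility means $\xi\in\mathbb B$.

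Let $\Pi_k$ project onto $\Xi_k\ominus R(M_k)$. These projectors increase with $k$, because the first $k+1$ blocks of a vector in $R(M_{k+1})$ form a vector in $R(M_k)$. Least squares gives
$$\Pi_kw=\Pi_k\xi,\qquad\beta_k=1-\|\Pi_k\xi\|^2,\qquad\|x\|_{P_k}=\min\{\|M_k\varphi\|:x_k=x\}.$$
It also gives $\hat x_k=G_kw$, where $G_kw$ is the last component of $M_k^+w$ projected onto $\mathcal L(k)$. The map $G_k$ vanishes on $R(M_k)^\perp$ and sends $M_k\varphi$ to the projection of $x_k$ onto $\mathcal L(k)$. Therefore $\|G_kv\|_{P_k}\le\|v\|$ for all $v$, and $T_k=D_kG_k$ satisfies $T_k\Pi_k=0$ and
$$D_k(\hat x_k-x_k)=T_k\xi,\qquad D_k\{x:\|x\|_{P_k}\le r\}=rT_k\mathbb B\quad(r\ge0).\tag{11}$$

Next we check that $\Gamma_*=h$. If $\xi\in\mathbb B$ and $\Pi_k\xi=0$, the component of $\xi$ in $\Xi_k$ equals some $M_k\varphi$, and $T_j\xi=D_jx_j$ for $j\le k$. Both $\varphi$ and $-\varphi$ are admissible with zero output, so $\Gamma_*\ge h$. Conversely, let $A$ be a completion of norm at most $h$. The causal estimate
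$$\check z_k=D_k\hat x_k+A_k\Pi_kw$$
has error $A_k\xi$. Projecting it onto $R(D_k)$ does not increase the error, so $\Gamma_*\le h$.

Now let $\tilde z_k$ be the Euclidean projection of $\check z_k$ onto
$$\mathcal C_k=D_k\hat x_k+\psi(\beta_k)T_k\mathbb B.$$
By (11), $\tilde z_k=D_k\tilde x_k$ for some $\tilde x_k$ satisfying (2). Let $\bar z_k$ be the projection of $z_k$ onto $\mathcal C_k$, and put $v=\bar z_k-\tilde z_k$. Since $\langle v,\check z_k-\tilde z_k\rangle\le0$,
$$\begin{aligned}\|z_k-\tilde z_k\|^2-\|z_k-\bar z_k\|^2&=2\langle v,z_k-\tilde z_k\rangle-\|v\|^2\\&\le2\langle v,z_k-\check z_k\rangle-\|v\|^2\le\|z_k-\check z_k\|^2.\end{aligned}$$
Summing and maximizing over admissible trajectories gives
$$\Gamma(\tilde x)^2\le\Gamma_*^2+\sup\sum_j\operatorname{dist}^2(z_j,\mathcal C_j).$$
Each term on the right is at most the squared accumulated error of any $\psi$-minimax estimator. This proves the factor $\sqrt2$. By (11) and Proposition 1,
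$$\frac{\Gamma(\tilde x)}{\Gamma_*}\le\Big(1+\big(\tfrac2\pi\Lambda(\psi)+4.1\big)^2\Big)^{1/2}\le\frac2\pi\Lambda(\psi)+4.5.$$
The lower bound is proved by the first example below. ∎

### 3.1 Examples

**A model proving the lower bound.** We have $K(\psi)\ge K(\max(\psi,\delta))$, and $\Lambda(\max(\psi,\delta))\uparrow\Lambda(\psi)$ as $\delta\downarrow0$. So we may assume $\inf\psi>0$. We may also assume $\frac2\pi\Lambda(\psi)>3$.

Number the cells of Lemma 1 from right to left as $J_k=[s_k,s_{k-1})$, $0\le k\le\tau$, with $s_{-1}=1$. The state space is the span of the orthonormal functions $e_k=|J_k|^{-1/2}1_{J_k}$ in $L^2(\mathbb R)$. Take
$$F_k=C_k=E,\qquad H_kx=\langle e_k,x\rangle,\qquad D_kx=\langle e_k,\mathbf Hx\rangle,$$
where $\mathbf Hx(s)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{x(u)}{s-u}du$ is the Hilbert transform. The weights are $S_0=E$, $S_k=\sigma E$ for $k\ge1$, and $R_k=\sigma$. We let $\sigma\to\infty$ with the partition fixed.

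The Hilbert transform is an isometry, so $\sum_k|D_kx|^2\le\|x\|^2$. Admissible trajectories have $\|x_0\|\le1$ and $\|x_k-x_0\|\le\sqrt{\tau/\sigma}$. Hence $\|P_k^{-1}\|\le1+o(1)$, and the zero estimator shows that $\Gamma_*\le1+o(1)$.

The coordinates decouple, and each is measured once. Scalar least squares gives
$$\hat x_k=\sum_{j\le k}\frac{\sigma+j}{\sigma+j+1}\,y_je_j,\qquad\beta_k=1-\sum_{j\le k}\frac{\sigma}{\sigma+j+1}\,y_j^2.$$
Consider the admissible trajectory $x_k\equiv1_{[0,1)}$ with $g_k=0$. Here $y_j=|J_j|^{1/2}$, so $x_k-\hat x_k\to1_{[0,s_k)}$ and $\beta_k\downarrow s_k$. In particular, $\beta_k\in J_k$ for large $\sigma$. Moreover,
$$D_k1_{[0,s_k)}=\frac{|J_k|^{-1/2}}\pi\int_{J_k}\ln\frac s{s-s_k}\,ds\ge\frac{|J_k|^{1/2}}\pi\ln\frac{s_{k-1}}{|J_k|}.$$
If $J_k$ is regular, then $\psi(\beta_k)<(2|J_k|)^{1/2}$. For such $k$, uniformly over all $\psi$-minimax estimators,
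$$|D_k(x_k-\tilde x_k)|\ge|J_k|^{1/2}\Big(\frac1\pi\ln\frac1{|J_k|}-\frac1\pi\ln\frac1{s_{k-1}}-\sqrt2\Big)-o(1).$$
Finally, $\sum_k|J_k|\ln^2s_{k-1}\le\int_0^1\ln^2s\,ds=2$. The triangle inequality and Lemma 1 give
$$K(\psi)\ge\frac{2\Lambda(\psi)-3.4-\sqrt2}\pi-\sqrt2\ge\frac2\pi\Lambda(\psi)-3.\qquad∎$$

**A small time-invariant model.** The preceding example has $\tau+1$ states. If $\psi\le\eta\le\frac12$, the lower bound $\frac2\pi\ln\frac1\eta-3$ already holds for a model with constant matrices and $O(\ln^2\frac1\eta)$ states. We use poles on geometrically spaced scales, an idea familiar from model reduction [17].

Let $\tau=\lfloor\eta^{-2}\rfloor$, $n=\lceil\ln^2\tau\rceil$ and $s=\ln\tau/(2n)$. For $1\le i,j\le n$ put
$$\lambda_i=\tanh(is),\quad b_i=\frac1{\cosh(is)},\quad Z_{ij}=\frac1{\cosh((i-j)s)},\quad\Omega=\operatorname{diag}(\lambda_i).$$
Then $Z=\sum_{l\ge0}\Omega^lbb'\Omega^l>0$, and row sums give $\|Z\|\le1+\pi/s$. Set $F=Z^{-1/2}\Omega Z^{1/2}$ and $c=Z^{-1/2}b$. The rows of $(F\ \ c)$ are orthonormal, so a row $(H\ \ d)$ completes them to an orthogonal matrix. Take $F_k=F$, $C_k=E$, $H_k=H$ and $D_k=D=b'Z^{1/2}$, with the same weights as above.

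In the variables $(x_0,\sqrt\sigma f_1,\dots,\sqrt\sigma f_k)$, the map $M_k$ is injective and continuous in $\sigma^{-1/2}\ge0$. So $\Pi_k$, $T_k$ and $h$ are continuous too, and we may calculate them with $f_k=0$ for $k\ge1$. Then $P_k=E$ and $x_{k-l}=F^lx_k$, whence
$$h^2\le\sup_{\|x\|\le1}\sum_l(DF^lx)^2=\|Z\|^2.$$

The error $\epsilon_k=\hat x_k-x_k$ obeys $\epsilon_k=F'\epsilon_{k-1}+H'g_k$, with $\epsilon_{-1}=-f_0$. Put $\nu_k=c'\epsilon_{k-1}+dg_k$. The map $(\epsilon_{-1},g)\mapsto(\epsilon_\tau,\nu)$ is orthogonal, and $\epsilon_{k-1}=F\epsilon_k+c\nu_k$. Choose the unit disturbance with $\epsilon_\tau=0$, $\nu_0=0$ and $\nu_1=\dots=\nu_\tau=\tau^{-1/2}$. Then
$$\frac1{\sqrt\tau}\sum_{k<\tau}D\epsilon_k=\sum_ib_i^2\sum_{l<\tau}\Big(1-\frac l\tau\Big)\lambda_i^l\ge\sum_i\Big(1+\lambda_i-\frac{e^{2is}}\tau\Big)\ge2n-1-\frac\pi s.$$
The last step uses $\sum_i(1-\lambda_i)\le(\ln2)/s$ and $\sum_ie^{2is}/\tau\le1+1/(2s)$.

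Since $F$ is invertible, this disturbance generates an admissible trajectory for every $\sigma$. By (11), a $\psi$-minimax estimator changes each of these $\tau$ errors by at most $\eta h$, and $\eta\sqrt\tau\le1$. As $\sigma\to\infty$, its ratio $\Gamma/\Gamma_*$ is therefore at least
$$\frac{2n}{1+\pi/s}-2-o(1)\ge\frac{\ln\tau}\pi-\frac1{2\pi^2}-2-o(1)\ge\frac2\pi\ln\frac1\eta-3.$$

### 3.2 Minimax guarantees and $H_2/H_\infty$ filters

In this subsection, each guarantee is required at all instants $k$ and in all directions $\ell\in\mathcal L(k)$. Its price is defined as in Definition 2.

**Corollary 1.** *(a) For $0<\varepsilon\le1$, the price of keeping every a posteriori error within a factor $1+\varepsilon$ of its minimum lies between $\frac2\pi\ln\frac1\varepsilon-3$ and $\frac2\pi\ln\frac1\varepsilon+5$.*

*(b) Every model has an estimator, in general nonlinear, whose a priori errors are all exactly minimal and for which $\Gamma\le5.7\,\Gamma_*$.*

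**Proof.** The inequality $|\langle\ell,v\rangle|\le r\|\ell\|_{P_k^+}$ holds for all $\ell\in\mathcal L(k)$ exactly when $\|v\|_{P_k}\le r$. By (10), the guarantee in (a) is thus equivalent to (2) with $\psi=\varepsilon\sqrt\beta$. For this function, $0\le\Lambda(\psi)-\ln\frac1\varepsilon\le1/\sqrt2$. The guarantee in (b) is equivalent to (2) with $\psi=1-\sqrt\beta$, for which $\Lambda(\psi)^2=7/2$. Apply Theorem 1. ∎

Part (b) has no linear counterpart.

**Theorem 2.** *Let $0<\varepsilon\le1/100$. Let $K_{\rm lin}(\varepsilon)$ be the price of using a linear estimator whose a priori errors are all within a factor $1+\varepsilon$ of their minima. Then, with an absolute constant $C$,*
$$\frac1\pi\ln\frac1\varepsilon-4\le K_{\rm lin}(\varepsilon)\le\frac1\pi\ln\frac1\varepsilon+C\ln\ln\frac1\varepsilon.$$

**Proof.** Write $r=\|\tilde x_k-\hat x_k\|_{P_k}$ and $u=1-\beta_k$. By (10), the guarantee means that $r+\sqrt{1-u}\le1+\varepsilon$ for all records with $u\le1$.

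For a linear estimator, multiplying the record by $t>0$ replaces $(r,u)$ by $(tr,t^2u)$. Maximizing over $t$ shows that the guarantee is equivalent to
$$r^2\le(2\varepsilon+\varepsilon^2)u.\tag{12}$$
Such an estimator is $\psi$-minimax for $\psi\equiv\sqrt{3\varepsilon}$, so Theorem 1 gives the lower bound.

For the upper bound, apply Proposition 2 with $\eta=\sqrt\varepsilon$ and put
$$\tilde x_k=\hat x_k+G_k\Theta_k\Pi_kw.$$
This estimator is causal and linear. It satisfies (12), because $r\le\eta\|\Pi_kw\|=\sqrt{\varepsilon u}$. Its target error is $T_k(E+\Theta_k)\xi$, so (5) bounds $\Gamma(\tilde x)$. ∎

The same filter has a stochastic interpretation. Suppose that the $F_k$ are invertible and $\xi$ is white noise with identity covariance. Then $\hat x_k$ is the Kalman estimate, with error covariance $G_kG_k'$. Since $\Theta_kG_k'=0$, the error covariance of $\tilde x_k$ is
$$G_k(E+\Theta_k\Theta_k')G_k'\le(1+\varepsilon)G_kG_k'$$
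at every instant. Its $H_\infty$ norm is at most $(\frac1\pi+o(1))\ln\frac1\varepsilon$ times the optimum.

## 4 Conclusion

For DAEs with one known energy bound, restricting the estimate to a unimodal tolerance $\psi$ around the minimax estimate has worst-case price $\frac2\pi\|\ln\psi\|_{L^2}$, up to an additive absolute constant. The estimator of [1] can thus be brought within a constant factor of the optimal accumulated error while keeping all its a priori guarantees. Over all models, no such constant exists if one also insists on linearity or on exact a posteriori optimality. With a slack of $1+\varepsilon$, these two requirements cost asymptotically $\frac1\pi\ln\frac1\varepsilon$ and $\frac2\pi\ln\frac1\varepsilon$.

The nonlinear estimator needs only the minimax estimator, an $H_\infty$ filter and one projection per step, but it uses the size of the energy budget. The linear estimator does not use that size. It is obtained from a convex problem over the whole horizon, and we have not shown that it has a low-order recursive realization.
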